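\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{Best-Bound McCormick Linearizations: A Proof by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilinear program has many recursive McCormick linearizations, and their linear programming (LP) bounds may differ. Raghunathan, Cardonha, Bergman, and Nohra proved that a linearization of limited size with the best bound can be found by solving one mixed-integer program (MIP) with explicit big-$M$ constants. We give a short proof of this theorem. Each dual multiplier is bounded by substituting one binary point into the weak duality identity. The resulting constants have a closed form, never exceed the original ones, and can be smaller by a factor that grows factorially with the degree.
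\end{abstract}

\section{Introduction}

This article concerns the choice of a linear relaxation for a \emph{multilinear program} (MLP)
\begin{equation}\label{mlp}
\min_{x\in\Omega}\; f(x)=\sum_{i=1}^m \alpha_i\prod_{j\in J_i}x_j ,
\end{equation}
where $\Omega$ is $[0,1]^n$ or $\{0,1\}^n$, the $\alpha_i$ are real, and $J_1,\dots,J_m$ are distinct non-empty subsets of $[n]$. A \emph{recursive McCormick linearization} (RML) builds each monomial from products of two factors, gives each product its own variable, and relaxes it by linear inequalities.

Finding the RML of size at most $k$ with the best LP bound is a max-min problem. \citet[Theorem~4]{RCBN} show that it is equivalent to a single MIP, in which binary variables switch dual multipliers on and off through big-$M$ constraints. We take this to be their main theorem. Some valid constants must exist, since there are finitely many RMLs. The substance of the theorem is that constants computed directly from the coefficients of $f$ are valid. Example~\ref{ex:idea} shows how we obtain them.

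\begin{example}\label{ex:idea}
Let $f(x)=-x_1x_2$, and let $y$ stand for $x_1x_2$. A dual solution certifying the bound $-1$ is an identity
\[
1-y=\lambda_1(x_1-y)+\lambda_2(x_2-y)+\lambda_3(1+y-x_1-x_2)+g(x_1,x_2,y),
\]
where $\lambda\ge0$ and $g$ is affine and non-negative on the unit cube. Substituting $(1,0,0)$, $(0,1,0)$, and $(0,0,0)$ for $(x_1,x_2,y)$ gives $\lambda_1\le1$, $\lambda_2\le1$, and $\lambda_3\le1$, respectively.
\end{example}

The same three substitutions work for every product in every MLP. This leads to two contributions:
\begin{itemize}
\item \textbf{Short proof:} We prove the theorem, with its original constants, using only LP duality and these substitutions.
\item \textbf{Closed-form constants:} The proof gives valid constants that are at most $\sum_i|\alpha_i|$, whatever the degree of $f$.
\end{itemize}

We discuss earlier work in \S\ref{sec:lit} and fix notation in \S\ref{sec:lin}. The theorem and its proof are in \S\ref{sec:bb}, and \S\ref{sec:end} concludes. Appendix~\ref{app}, which is independent of the rest, covers the two complexity theorems of the same paper.

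\section{Literature Review}\label{sec:lit}

RMLs originate with \citet{McCormick}. \citet{Khajavirad} proves that the extended flower relaxation is at least as strong as every RML. \citet{SW} simplify that proof and show that the intersection of all RMLs, projected onto the original monomials, equals this relaxation. Those results compare polyhedra and do not address the selection of an RML under a size limit.

The closest work, and the only earlier proof of the theorem that we know, is \citet[\S5]{RCBN}. Our numbering and comparisons refer to that preprint; we have not examined the proof in the journal version \citep{CRBN}. The argument has five lemmas. Two bound the primal and dual values. The third removes the multipliers of unused products by transferring their weight to other multipliers, and verifies feasibility and the objective value case by case. The fourth bounds the multipliers that occur in the objective. The fifth bounds the others by induction on the size of the index sets. We avoid the transfer by deleting redundant rows before dualizing, and we replace the last two lemmas by one substitution argument. The MIP itself and the quantity $\eta$ used below are theirs.

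Checking a proposed big-$M$ for a general bilevel LP is hard \citep{KLPS}. Valid constants can be computed from Cramer's rule \citep{Buchheim}, but they are exponentially large in the size of the LP and do not give the theorem considered here.

Our proof combines two classical ideas. The first is to bound multipliers by evaluating the Lagrangian at a Slater point (see, e.g., \citealp{NO}). The second is to read the McCormick inequalities as products of bound factors \citep{SA}. The factorization shows that each inequality has slack exactly one at a suitable binary point, and we use that point in place of a common Slater point.

\section{Linearizations and Their Slacks}\label{sec:lin}

Let $\N$ consist of all non-empty subsets of the sets $J_i$. For $J\in\N$, the variable $y_J$ represents $\prod_{j\in J}x_j$. Put $\beta_{J_i}=\alpha_i$, and $\beta_J=0$ for all other $J\in\N$. We write $\one_S$ for the indicator vector of $S\subseteq[n]$ and define
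\[
\eta=\sum_{J\in\N}\max(0,-\beta_J),
\qquad\text{so that}\qquad
\beta^\top y\ge-\eta\quad\text{for all } y\in[0,1]^{\N}.
\]

A \emph{triple} $t=(t_1,t_2,t_3)$ is a partition of a set $t_3\in\N$, its \emph{head}, into two non-empty sets $t_1$ and $t_2$, its \emph{tails}, listed in lexicographic order. Let $\T$ be the set of all triples. Apart from variable bounds, the McCormick inequalities for $y_{t_3}=y_{t_1}y_{t_2}$ require three slacks to be non-negative:
\[
s_{t,1}(y)=y_{t_1}-y_{t_3},\qquad
s_{t,2}(y)=y_{t_2}-y_{t_3},\qquad
s_{t,3}(y)=1+y_{t_3}-y_{t_1}-y_{t_2}.
\]
A selection of triples is encoded by $v\in\{0,1\}^{\T}$, and its LP bound is
\begin{equation}\label{lp}
z(v)=\min\bigl\{\beta^\top y:\ y\in[0,1]^{\N},\ \ s_{t,j}(y)\ge v_t-1\ \text{ for } t\in\T,\ j=1,2,3\bigr\}.
\end{equation}

A set of triples is \emph{proper} if it has a subset $T'$ such that every non-singleton $J_i$ and every non-singleton tail in $T'$ is a head in $T'$. RMLs correspond to proper sets, and the size of an RML is its number of triples. The best-bound problem is
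\begin{equation}\label{maxmin}
\max_{v\in\V}\; z(v),
\end{equation}
where $\V$ encodes the RMLs of size at most $k$. \citet{RCBN} describe this set by linear constraints in binary variables. We use no property of it, so from now on $\V$ is any subset of $\{0,1\}^{\T}$.

\section{Best Bound LP Relaxation}\label{sec:bb}

Every slack $s_{t,j}$ is at least $-1$ on $[0,1]^{\N}$. The rows of \eqref{lp} with $v_t=0$ are therefore redundant, and we delete them. Assign multipliers $\lambda_{t,j}$ to the remaining rows and $\mu_J$ to the bounds $y_J\le1$. With the notation
\begin{align*}
D(\lambda,\mu)&=-\sum_{t\in\T}\lambda_{t,3}-\sum_{J\in\N}\mu_J,\\
r_J(\lambda,\mu)&=\beta_J+\mu_J
+\sum_{t:\,t_1=J}(\lambda_{t,3}-\lambda_{t,1})
+\sum_{t:\,t_2=J}(\lambda_{t,3}-\lambda_{t,2})
+\sum_{t:\,t_3=J}(\lambda_{t,1}+\lambda_{t,2}-\lambda_{t,3}),
\end{align*}
the dual LP is
\begin{equation}\label{dual}
\max\bigl\{D(\lambda,\mu):\ \lambda,\mu\ge0,\ \ r(\lambda,\mu)\ge0,\ \ \lambda_{t,j}=0\text{ whenever }v_t=0\bigr\}.
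\end{equation}
The primal has the feasible point $y=0$ and is bounded below by $-\eta$. By strong duality, \eqref{dual} attains its maximum, which equals $z(v)\ge-\eta$.

\subsection{Bounds on the dual multipliers}

\begin{proposition}\label{prop:bounds}
Suppose that $\lambda,\mu\ge0$, $r(\lambda,\mu)\ge0$, and $D(\lambda,\mu)\ge-\eta$. Then, for all $t\in\T$ and $J\in\N$,
\[
\lambda_{t,1}\le\eta+f(\one_{t_1}),\qquad
\lambda_{t,2}\le\eta+f(\one_{t_2}),\qquad
\lambda_{t,3}\le\eta,\qquad
\mu_J\le\eta .
\]
\end{proposition}

\begin{proof}
Comparing constant terms and coefficients of each $y_J$ gives the weak duality identity
\begin{equation}\label{identity}
\beta^\top y-D(\lambda,\mu)
=\sum_{t,j}\lambda_{t,j}\,s_{t,j}(y)+\sum_J\mu_J(1-y_J)+\sum_J r_J(\lambda,\mu)\,y_J .
\end{equation}
Given $S\subseteq[n]$, substitute $y_J=1$ if $J\subseteq S$ and $y_J=0$ otherwise. Then $\beta^\top y=f(\one_S)$. Every triple satisfies $y_{t_3}=y_{t_1}y_{t_2}$, so
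\[
s_{t,1}=y_{t_1}(1-y_{t_2}),\qquad
s_{t,2}=(1-y_{t_1})\,y_{t_2},\qquad
s_{t,3}=(1-y_{t_1})(1-y_{t_2}).
\]
All terms on the right of \eqref{identity} are thus non-negative, and hence each is at most $f(\one_S)+\eta$. Since the tails of $t$ are disjoint and non-empty, $S=t_1$ gives $s_{t,1}=1$ and $S=t_2$ gives $s_{t,2}=1$. Finally, $S=\emptyset$ gives $s_{t,3}=1$, $1-y_J=1$, and $f(\one_S)=0$.
\end{proof}

\subsection{Best Bound MIP}

The MIP of \citet{RCBN} is
\begin{equation}\label{mip}
\begin{aligned}
\max_{v\in\V,\ \lambda,\mu\ge0}\quad & D(\lambda,\mu)\\
\text{s.t.}\quad & r_J(\lambda,\mu)\ge0 && \forall\,J\in\N,\\
& \lambda_{t,j}\le M_{t,j}\,v_t && \forall\,t\in\T,\ j=1,2,3 .
\end{aligned}
\end{equation}
Their constants are defined by recursion on $|J|$:
\begin{equation}\label{old}
M_{t,1}=R_{t_1},\quad M_{t,2}=R_{t_2},\quad M_{t,3}=\eta,
\qquad\text{where}\quad
R_J=\eta+\beta_J+\sum_{t:\,t_3=J}(R_{t_1}+R_{t_2}).
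\end{equation}

\begin{theorem}\label{thm:main}
Suppose that, for every $t\in\T$,
\begin{equation}\label{new}
M_{t,1}\ge\eta+f(\one_{t_1}),\qquad
M_{t,2}\ge\eta+f(\one_{t_2}),\qquad
M_{t,3}\ge\eta .
\end{equation}
Then, for each fixed $v\in\V$, the maximum in \eqref{mip} is attained and equals $z(v)$. Consequently, \eqref{maxmin} and \eqref{mip} have the same optimal value and the same optimal vectors $v$. This holds in particular for the constants \eqref{old}.
\end{theorem}

\begin{proof}
Fix $v\in\V$. Every $(\lambda,\mu)$ feasible for \eqref{mip} is feasible for \eqref{dual}, so its value is at most $z(v)$. An optimal solution of \eqref{dual} has value $z(v)\ge-\eta$, so it is feasible for \eqref{mip} by Proposition~\ref{prop:bounds}. This proves the equivalence.

It remains to check that \eqref{old} satisfies \eqref{new}. As $\eta+\beta_J\ge0$ for all $J$, the recursion produces only non-negative numbers, and hence $R_K\ge\beta_K$ for all $K\in\N$. Each non-empty $K\subsetneq J$ is a tail of exactly one triple with head $J$. Therefore
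\[
R_J=\eta+\beta_J+\sum_{\emptyset\ne K\subsetneq J}R_K
\;\ge\;\eta+\sum_{\emptyset\ne K\subseteq J}\beta_K
=\eta+f(\one_J).\qedhere
\]
\end{proof}

Since $f(\one_J)$ is at most the sum of the positive coefficients of $f$, the single constant $\sum_i|\alpha_i|$ always satisfies \eqref{new}. The constants \eqref{old} can be far larger.

\begin{example}
Let $f(x)=-x_1x_2\cdots x_d$ with $d\ge2$. Then $\eta=1$ and $f(\one_J)=0$ for every tail $J$, so \eqref{new} allows $M_{t,j}=1$ throughout. For a tail of size $p$, the recursion \eqref{old} gives $R_J=\rho_p$, where $\rho_p=1+\sum_{q=1}^{p-1}\binom pq\rho_q$. This sequence begins $1,3,13,75$ and satisfies $\rho_p\ge p\,\rho_{p-1}$ for $p\ge2$. The largest constant in \eqref{old} is thus at least $(d-1)!$.
\end{example}

\section{Conclusion and Future Work}\label{sec:end}

The best-bound MIP is exact because each McCormick inequality has unit slack at a binary point that is feasible for every linearization. The multiplier of that inequality is then at most the gap between the value of $f$ at that point and the LP bound. Taking equality in \eqref{new} gives a MIP whose continuous relaxation is at least as tight as that of the original model. We have not run experiments, and the effect on solution times remains to be measured.

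\begin{thebibliography}{9}

\bibitem[Buchheim(2023)]{Buchheim}
C.~Buchheim. Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations. arXiv:2307.06639, 2023.

\bibitem[Cardonha et~al.(2025)]{CRBN}
C.~Cardonha, A.~Raghunathan, D.~Bergman, and C.~Nohra. Recursive McCormick linearization of multilinear programs. \emph{INFORMS Journal on Computing}, 37(6):1650--1669, 2025.

\bibitem[Khajavirad(2023)]{Khajavirad}
A.~Khajavirad. On the strength of recursive McCormick relaxations for binary polynomial optimization. \emph{Operations Research Letters}, 51(2):146--152, 2023.

\bibitem[Kleinert et~al.(2020)]{KLPS}
T.~Kleinert, M.~Labb\'e, F.~Plein, and M.~Schmidt. There's no free lunch: On the hardness of choosing a correct big-M in bilevel optimization. \emph{Operations Research}, 68(6):1716--1721, 2020.

\bibitem[McCormick(1976)]{McCormick}
G.~P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. \emph{Mathematical Programming}, 10:147--175, 1976.

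\bibitem[Nedi\'c and Ozdaglar(2009)]{NO}
A.~Nedi\'c and A.~Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. \emph{SIAM Journal on Optimization}, 19(4):1757--1780, 2009.

\bibitem[Raghunathan et~al.(2022)]{RCBN}
A.~U. Raghunathan, C.~Cardonha, D.~Bergman, and C.~J. Nohra. Recursive McCormick linearization of multilinear programs. arXiv:2207.08955, 2022.

\bibitem[Schutte and Walter(2023)]{SW}
E.~Schutte and M.~Walter. Relaxation strength for multilinear optimization: McCormick strikes back. arXiv:2311.08570, 2023.

\bibitem[Sherali and Adams(1990)]{SA}
H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3(3):411--430, 1990.

\end{thebibliography}

\appendix
\section{Minimum Linearization}\label{app}

\citet[Theorems~2 and~3]{RCBN} also prove the following result. The covering model, the reduction, and the search tree below are theirs. We only observe that the statement needs neither their reduction rules nor their kernel.

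\begin{proposition}
For MLPs of degree at most three, deciding whether an RML of size at most $k$ exists is NP-hard and is fixed-parameter tractable in $k$.
\end{proposition}

\begin{proof}
Let $m'$ be the number of nonlinear monomials. Let $\mathcal C$ consist of the three-element sets $J_i$ that contain no two-element set $J_{i'}$. Call a family of pairs a \emph{cover} if every member of $\mathcal C$ contains one of its pairs, and let $\tau$ be the least size of a cover.

The minimum size of an RML is $m'+\tau$. Indeed, $T'$ needs $m'$ triples with heads among the $J_i$. The two-element tails of those with heads in $\mathcal C$ form a cover, and these tails must be the heads of further triples. Conversely, take one triple for each quadratic monomial and each pair of a minimum cover, and split each cubic monomial along one of the pairs now available.

For a graph $([n-1],E)$, let $f(x)=\sum_{\{a,b\}\in E}x_ax_bx_n$. In a cover, a pair $\{a,b\}\in E$ serves only one monomial and can be replaced by $\{a,n\}$. Hence $\tau$ is the vertex cover number of the graph, which gives NP-hardness.

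To decide whether $\tau\le\ell$, pick an uncovered member of $\mathcal C$ and branch on its three pairs, to depth at most $\ell$. This takes $O(3^\ell m)$ steps. Apply it with $\ell=k-m'$, rejecting if $\ell<0$.
\end{proof}

\end{document}
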